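\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\JJ}{\mathbb J}
\newcommand{\J}{\mathrm J}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
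\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\wid}{width}
\allowdisplaybreaks

\title{Fully non-linear 2BSDE families via neural operators\\ of polylogarithmic size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furuya, Kratsios, Possama\"i and Raoni\'c showed that Kolmogorov--Arnold neural operators can solve infinite families of second-order backward stochastic differential equations (2BSDEs) to accuracy $\eps$. They need polynomially many parameters in $1/\eps$ when the generator is semi-linear and the data are small. We obtain rates for the same architecture with fully non-linear generators and data of any size, provided the associated elliptic equations have non-degenerate classical solutions. The whole family costs $O(\log^2(1/\eps))$ parameters, plus $O(\log(1/\eps))$ copies of a network approximating the generator. The total is $O(\log^2(1/\eps))$ for polynomial generators and polylogarithmic for analytic ones. For the semi-linear family of the earlier work it is smaller than every power of $1/\eps$. The error is controlled along every path and includes the second-order process. For generators of finite smoothness we determine the optimal exponent in $H^2$.
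\end{abstract}

\section{Introduction}
Let $d\ge2$, and let $\Dc\subset\R^d$ be a bounded domain with $C^{1,1}$ boundary. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Given a drift $\beta$, a volatility $\Sigma$, a point $x\in\Dc$ and a generator $F$, we consider the systems
\begin{align}
X_t&=x+\int_0^t\beta(X_s)\dd s+\int_0^t\Sigma(X_s)\dd W_s,\qquad \tau\coloneqq\inf\{t\ge0:X_t\notin\Dc\},\tag{SDE}\label{eq:X}\\
Y_t&=g(X_\tau)+\int_t^\tau\Big(F\big(X_s,\theta(X_s),Y_s,Z_s,\Upsilon_s\big)-\tfrac12\Tr\big[\Sigma\Sigma^\top(X_s)\Upsilon_s\big]\Big)\dd s-\int_t^\tau Z_s\cdot\dd X_s,\tag{FBSDE}\label{eq:Y}\\
Z_t&=Z_0+\int_0^tA_s\dd s+\int_0^t\Upsilon_s\dd X_s,\qquad t\in[0,\tau).\tag{2BSDE}\label{eq:Z}
\end{align}
They are indexed by the pairs $b=(\theta,g)$ in an infinite set $\Bc$. The function $g$ perturbs the terminal condition and $\theta$ perturbs the generator. The basic case is the \emph{additive} one, where $\theta=f_0$ is a source term added to a reference generator $f$. Each system is associated with the Dirichlet problem
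\begin{equation}\label{eq:PDE}
F\big(x,\theta(x),u(x),\nabla u(x),\nabla^2u(x)\big)=0,\ x\in\Dc,\qquad u=g\ \text{on }\partial\Dc.
\end{equation}
We ask how large a single neural operator must be to approximate the solution map $\Gamma^+:b\longmapsto u$ uniformly on $\Bc$.

\medskip
Furuya, Kratsios, Possama\"i and Raoni\'c \cite{FKPR} introduced Kolmogorov--Arnold neural operators (KANOs) for this purpose. For fully non-linear equations they prove approximability without a rate \cite[Theorem 3.7]{FKPR}. Their quantitative result \cite[Theorem 3.11]{FKPR} concerns the semi-linear equation
\begin{equation}\label{eq:semi}
-\nabla\cdot\gamma\nabla u+\mu\cdot\nabla u+\lambda u+\tilde f(x,u)=-f_0,
\end{equation}
with smooth coefficients, a polynomial non-linearity $\tilde f$ and small data. It gives accuracy $\eps$ in $W^{1,\infty}$ with logarithmic depth, bounded width, and kernel networks of width $\eps^{-a}$ for an exponent $a>(d-1)/d$. This yields approximations of $Y$ and $Z$ \cite[Theorem 3.13]{FKPR}, but not of $\Upsilon$ or $A$.

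\medskip
Our main result, Theorem~\ref{thm:main}, needs neither semi-linearity nor small data, and its kernel networks have size $O(\log(1/\eps))$. It assumes that the solutions are bounded in $C^{2,\alpha}$ and non-degenerate. Non-degeneracy is automatic when $F$ is continuously differentiable, elliptic, and non-increasing in $u$. Up to logarithms, the solution operator is then no more expensive than the finite-dimensional function $F$. In particular, the accuracy of the data representation and of the geometry of $\Dc$ costs only logarithmic factors.

\medskip
The proof does not use Green's functions, which for a fully non-linear equation would depend on the input. A network of fixed size first locates the solution roughly. We use this rough guess to modify $F$ away from the solution, so that \eqref{eq:PDE} becomes an equation in $H^2(\Dc)$ that a gradient iteration solves from any starting point. The only singular operators in this iteration are two convolutions that do not depend on $F$. Each is needed only to a \emph{fixed} relative accuracy, because such an error changes the speed of the iteration and not its limit. A bounded number of neurons for each of $O(\log(1/\eps))$ dyadic scales is therefore enough.

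\subsection{Related literature}
The link between 2BSDEs and fully non-linear equations goes back to Cheridito, Soner, Touzi and Victoir \cite{CSTV}. For operators described only by their regularity, Lanthaler and Stuart \cite{LS} proved exponential lower bounds for standard architectures. Polynomial bounds that exploit structure are known for first-order Hamilton--Jacobi equations \cite{LS}, and for small-data semi-linear elliptic problems and their BSDEs (Furuya and Kratsios \cite{FK}, and \cite{FKPR}). Furuya, Taniguchi and Okuda \cite{FTO} unroll Picard's iteration for semi-linear parabolic equations. Blessing, Schmocker and Sgarabottolo \cite{BSS} obtain rates for convex monotone semigroups by iterating a learned time step.

\medskip
Two works are closest in spirit. Schaeffer \cite{Sch} splits the cost for semi-linear parabolic equations into a part due to the non-linearity and a part due to the data. He proves a matching lower bound for the first part in the case of viscous Hamilton--Jacobi equations. His second part is polynomial in $1/\eps$. Hei{\ss}, G\"uhring and Eigel \cite{HGE} emulate multigrid by convolutional networks with $O(\log^2(1/h))$ weights, where $h$ is the mesh size; see also He, Liu and Xu \cite{HLX}. Their result concerns a linear divergence-form equation on a square, with the error in $H^1$. Exponential rates for linear equations with analytic data are due to Marcati and Schwab \cite{MS}. We know of no earlier polylogarithmic bound for fully non-linear equations or for 2BSDE families.

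\medskip
Relative to these works, the contributions are the following.
\begin{enumerate}
\item[$(i)$] \emph{Fully non-linear equations with large data.} The size is polylogarithmic on H\"older balls of any radius for entropy-regularised Bellman equations, the Monge--Amp\`ere equation, and non-smooth Bellman equations of Cordes type.
\item[$(ii)$] \emph{Better rates in a stronger norm.} For \eqref{eq:semi}, the size drops to $O(\eps^{-\eta})$ for every $\eta>0$, with the error in $C^2$. For generators of finite smoothness, our exponent in $H^2$ is optimal.
\item[$(iii)$] \emph{Second-order processes.} We approximate $(Y,Z,\Upsilon)$ almost surely and uniformly up to $\tau$, and also $A$ when the solutions have one more derivative.
\end{enumerate}

Several ingredients are classical. The iteration is of Zarantonello or Sobolev-gradient type \cite{Zar,Neu}. Marwah, Lipton, Lu and Risteski \cite{MLLR} used such an iteration to prove network bounds for variational equations. The boundary penalty comes from least-squares methods \cite{AKS}, and our non-degeneracy condition is a local form of Campanato's nearness condition \cite{Cam}. The dyadic preconditioner is a continuous analogue of that of Bramble, Pasciak and Xu \cite{BPX}, and the inward-shifted mollifier follows Ern and Guermond \cite{EG}. The exact representation of polynomials and splines by networks is from \cite{Mha,LTY}.

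\section{Preliminaries}
\subsection{Notation}
Let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Set $\JJ\coloneqq\R\times\R^d\times\mathbb S_d$, with elements $U=(U_0,U_1,U_2)$, and $\J v\coloneqq(v,\nabla v,\nabla^2v)$. The generator is a continuous map $(x,\vartheta,U)\longmapsto F(x,\vartheta,U)$ on $\Db\times\R^{d_\theta}\times\JJ$. In the additive case $F=f(x,U)+\vartheta$, and $f$ has
\[
n\coloneqq d+\dim\JJ
\]
variables. Function spaces are taken over $\Dc$ or $\Db$ unless stated otherwise, and $\|v\|_{H^2}\coloneqq\|\J v\|_{L^2}$. The $C^{j,\alpha}$ norm includes the H\"older norms of all derivatives of order at most $j$. The outer unit normal to $\partial\Dc$ is $\nu$, and $\dd S$ is the surface measure. Boundary data are given through an extension to $\Db$, again denoted by $g$.

\subsection{Deep learning}
\subsubsection{Residual Kolmogorov--Arnold networks}
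Fix an integer $I\ge3$. Our only activation function is the cardinal B-spline
\[
\sigma(t)\coloneqq\frac1{I!}\sum_{j=0}^{I+1}(-1)^j\binom{I+1}{j}(t-j)_+^I .
\]
It takes values in $[0,1]$, its integer translates sum to one, and $\sigma,\sigma',\sigma''$ are bounded and Lipschitz. We write $\sigma\bullet$ for its componentwise action.

\begin{definition}[Spline networks]
A spline network of depth $L\ge1$ is a map $A_L\circ\sigma\bullet A_{L-1}\circ\dots\circ\sigma\bullet A_0$ with affine maps $A_\ell$. Its weights are the coefficients of the $A_\ell$. Its width is the largest dimension of a hidden layer. Its size is the number of hidden neurons plus the number of non-zero weights.
\end{definition}
These are the Res--KANs of \cite[Definition 2.3]{FKPR} in which the residual gates vanish and only the spline of highest degree is active.

\subsubsection{Neural operator architectures}
\begin{definition}[KANO]
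A KANO of depth $L$ maps a continuous function $\mathsf v_0$ on $\Db$ to $W_L(\mathsf v_L+K_L\mathsf v_L)+c_L$, where
\[
\mathsf v_{\ell+1}\coloneqq\sigma\bullet\big(W_\ell(\mathsf v_\ell+K_\ell\mathsf v_\ell)+c_\ell\big),\qquad K_\ell\mathsf v(x)\coloneqq\int_\Dc k_\ell(x,y)\mathsf v(y)\dd y .
\]
The $W_\ell$ are matrices, and the kernels $k_\ell$ and biases $c_\ell$ are spline networks. The width is the largest number of channels, that is, components of a $\mathsf v_\ell$. The size is the sum over all layers of the number of channels, the number of non-zero entries of $W_\ell$, and the sizes of $k_\ell$ and $c_\ell$.
\end{definition}
This is \cite[Definition 2.4]{FKPR} with the adaptive branch switched off, so our upper bounds hold for the class defined there. A weight that is repeated in several layers is counted every time.

As in \cite[Definition 2.5]{FKPR}, a KANO $\Gamma$ induces a forward--backward operator (2FBNO) by
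\begin{equation}\label{eq:FBNO}
(\widehat Y^b_t,\widehat Z^b_t,\widehat\Upsilon^b_t)\coloneqq\J\Gamma(b)(X_t),\qquad \widehat A^b_t\coloneqq\mathcal L\nabla\Gamma(b)(X_t),\qquad \mathcal Lv\coloneqq\tfrac12\Tr[\Sigma\Sigma^\top\nabla^2v],
\end{equation}
whenever these derivatives exist.

\section{Main results}
\subsection{The elliptic PDE family}
\begin{assumption}[Classical solutions]\label{ass:sol}
The set $\Bc$ is compact in $C(\Db;\R^{d_\theta+1})$. There is a continuous map $\Gamma^+:\Bc\longrightarrow C(\Db)$ such that $u_b\coloneqq\Gamma^+(b)$ solves \eqref{eq:PDE} for each $b=(\theta,g)\in\Bc$. For some $\alpha\in(0,1)$,
\[
\sup_{b\in\Bc}\big(\|u_b\|_{C^{2,\alpha}}+\|g\|_{C^{2,\alpha}}\big)<\infty .
\]
\end{assumption}
By the Arzel\`a--Ascoli theorem, $\Gamma^+$ is then continuous into $C^2$. The same theorem shows that closed H\"older balls are compact in $C(\Db)$. It also shows that continuity of $\Gamma^+$ follows from the bound whenever solutions are unique in a class closed under $C^2$ limits.

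\begin{assumption}[Non-degeneracy]\label{ass:nd}
There are $\delta,\kappa\in(0,1]$, a linear map $\Lambda:\JJ\longrightarrow\JJ$, and a continuous map $(x,b)\longmapsto a_b(x)\in\JJ$ on $\Db\times\Bc$ such that, for every $b\in\Bc$,
\begin{enumerate}
\item[$(i)$] $\big|F(x,\theta(x),\J u_b(x)+V)-a_b(x)\cdot V\big|\le|\Lambda V|$ for $x\in\Db$ and $|V|\le\delta;$
\item[$(ii)$] $q_b(v)\coloneqq\|a_b\cdot\J v\|_{L^2}^2-\|\Lambda\J v\|_{L^2}^2\ge\kappa\|v\|_{H^2}^2$ for $v\in H^2\cap H^1_0$.
\end{enumerate}
\end{assumption}
This formulation admits some non-differentiable generators. For differentiable ones, it restricts neither the ellipticity ratio nor the size of the data.

\begin{proposition}\label{prop:C1}
Let Assumption~\ref{ass:sol} hold. Suppose that $\nabla_UF$ exists and is continuous, and that $\partial_{U_2}F$ is positive definite at all points $(x,\theta(x),\J u_b(x))$. If each linearised operator $L_bv\coloneqq\nabla_UF(\cdot,\theta,\J u_b)\cdot\J v$ is injective on $H^2\cap H_0^1$, then Assumption~\ref{ass:nd} holds. Injectivity is automatic if $\partial_{U_0}F\le0$ at those points.
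\end{proposition}

\subsection{General quantitative guarantee}
Only the values of $F$ on the compact set
\[
\mathcal K\coloneqq\big\{(x,\theta(x),\J u_b(x)+V):x\in\Db,\ b\in\Bc,\ |V|\le1\big\}
\]
will matter. The next definition separates coefficients that depend only on $x$, since these need to be computed just once.

\begin{definition}[Model of the generator]
Let $m\in\N^\star$ and $\eps\in(0,1/2]$. An $\eps$-model of $F$ of order $m$ is a pair $(\Phi,c)$ of spline networks such that
\[
\widehat F(x,\vartheta,U)\coloneqq\Phi(c(x),\vartheta,U)\quad\text{satisfies}\quad|\widehat F-F|\le\eps\ \text{on }\mathcal K,
\]
the network $c$ has at most $m$ outputs, and the sizes and weights of both are bounded by $\eps^{-m}$.
\end{definition}

\begin{theorem}[The solution operator costs as much as the generator]\label{thm:main}
Let Assumptions~\ref{ass:sol} and~\ref{ass:nd} hold, fix $m\in\N^\star$, and set $\alpha_\star\coloneqq2\alpha/(2\alpha+d+2)$. There is $C>0$ such that, for every $\eps\in(0,1/2]$ and every $\eps$-model $(\Phi,c)$ of order $m$, there are KANOs $\Gamma$ and $\Gamma'$ with the following properties.
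\begin{enumerate}
\item[$(i)$] They satisfy
\[
\sup_{b\in\Bc}\|\Gamma^+(b)-\Gamma(b)\|_{H^2}\le C\eps,\qquad\sup_{b\in\Bc}\|\Gamma^+(b)-\Gamma'(b)\|_{C^2}\le C\eps^{\alpha_\star}.
\]
\item[$(ii)$] If the $u_b$ are bounded in $C^{3,\alpha}$, the second estimate holds in $C^3$.
\item[$(iii)$] Both have depth $L\le C\dep(\Phi)\log(1/\eps)$ and width at most $C\wid(\Phi)$. Their kernels have depth at most $C$ and size at most $C\log(1/\eps)$. Their biases are constant, except for two that are affine images of $x$ and of $c(x)$. Their total size is at most
\[
C\big(\log^2(1/\eps)+\size(\Phi)\log(1/\eps)+\size(c)\big).
\]
\item[$(iv)$] All weights are bounded by $\eps^{-C}$, and $(i)$ remains true after rounding them to $\lceil C(L+\dep(c))\log(1/\eps)\rceil$ binary places.
\end{enumerate}
\end{theorem}
Part $(iv)$ shows that no information is hidden in very precise weights.

The theorem has three limitations. The constant $C$ depends on $\Dc$, $F$, $\Bc$, $\Gamma^+$, $I$ and $m$ through a compactness argument, and is not explicit. As in \cite{FKPR}, we count parameters and not the cost of evaluating the integrals. Finally, we claim no rate for non-differentiable generators that violate Assumption~\ref{ass:nd}, some of which are covered by the qualitative result \cite[Theorem 3.7]{FKPR}.

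\subsection{Feasible rates}
\subsubsection{Fully non-linear elliptic PDEs}
\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{ass:sol} and~\ref{ass:nd} hold. In cases $(i)$--$(iii)$ below, a KANO with the stated dimensions approximates $\Gamma^+$ to accuracy $\eps$ in $C^2$, uniformly on $\Bc$. The same holds in $C^3$ if the $u_b$ are bounded in $C^{3,\alpha}$.
\begin{enumerate}
\item[$(i)$] $F$ is a polynomial, or is built from polynomials by finitely many maxima and minima. The depth is $O(\log(1/\eps))$, the width is $O(1)$, and the size is $O(\log^2(1/\eps))$.
\item[$(ii)$] $F$ is a polynomial in $(\vartheta,U)$ with coefficients in $C^\infty(\Db)$. The depth is $O(\log(1/\eps))$ and the width is $O(1)$. For any fixed $\eta>0$, the size is $O(\eps^{-\eta})$, with kernels and biases of bounded depth. If the coefficients are analytic near $\Db$, size $O(\log^d(1/\eps))$ is possible with a deeper bias.
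\item[$(iii)$] $F$ is additive and $f$ is real-analytic near $\Db\times\JJ$. The size is $O(\log^{n+1}(1/\eps))$.
\end{enumerate}
For finite smoothness we have the following.
\begin{enumerate}
\item[$(iv)$] If $F$ is additive and $f\in W^{r,\infty}_{\rm loc}(\R^n)$ with $r\in\N^\star$, accuracy $\eps$ in $H^2$ is reached with depth $O(\log(1/\eps))$ and size $O(\eps^{-n/r}\log(1/\eps))$. The operator can be stored in $O(\eps^{-n/r}\log^3(1/\eps))$ bits.
\end{enumerate}
\end{corollary}

In the next three examples, $\partial\Dc$ is smooth and $R\ge1$ is arbitrary.

\begin{example}[Controlled drift and volatility]\label{ex:HJB}
Take finitely many maps $\ell_i(x,U)\coloneqq\Tr[M_i(x)U_2]+\beta_i(x)\cdot U_1-r_i(x)U_0$, with coefficients analytic near $\Db$, $M_i$ positive definite and $r_i\ge0$. Consider the entropy-regularised Hamiltonian
\[
f\coloneqq\log\sum_i\mathrm e^{\ell_i}=\max_\pi\sum_i\pi_i(\ell_i-\log\pi_i),
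\]
where $\pi$ ranges over probability vectors. We use Safonov's theorem \cite{Saf}. It states that a uniformly elliptic Bellman equation with $C^\alpha$ coefficients and source, non-positive zeroth-order coefficients, and $C^{2,\alpha}$ boundary data has a unique solution in $C^{2,\alpha}(\Db)$, bounded in terms of these norms. Here $\alpha$ must lie below a threshold depending on $d$ and the ellipticity constants. With Proposition~\ref{prop:C1}, both assumptions hold on the ball $\|f_0\|_{C^\alpha}+\|g\|_{C^{2,\alpha}}\le R$. The size is polylogarithmic by Corollary~\ref{cor:rates}$(iii)$.
\end{example}

\begin{example}[Monge--Amp\`ere]
Let $\Dc$ be uniformly convex and $F=\det U_2-\vartheta$. Let $\Bc$ consist of the pairs $(\theta,0)$ with $\theta\ge1/R$ and $\|\theta\|_{C^\alpha}\le R$. The unique convex solutions are bounded in $C^{2,\alpha}(\Db)$ by Trudinger and Wang \cite[Theorem 1.1]{TW}. Their Hessians are positive definite, so Proposition~\ref{prop:C1} applies. The size is $O(\log^2(1/\eps))$.
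\end{example}

\begin{example}[Uncertain volatility]
Let $\Dc$ be convex, and consider $\max_i\Tr[M_i\nabla^2u]+f_0=0$ with the data of Example~\ref{ex:HJB}. Assumption~\ref{ass:sol} again follows from \cite{Saf}. Suppose the finitely many constant positive definite matrices $M_i$ satisfy the Cordes condition $(\Tr M_i)^2>(d-1)|M_i|^2$, which always holds for $d=2$. Following Smears and S\"uli \cite{SS}, put $\gamma_i\coloneqq\Tr M_i/|M_i|^2$ and use the generator $F=\max_i\gamma_i(\Tr[M_iU_2]+\vartheta)$, which has the same solutions. Then $\varkappa\coloneqq\max_i|\gamma_iM_i-\mathrm I_d|<1$. Assumption~\ref{ass:nd} holds with $a_b=(0,0,\mathrm I_d)$ and $\Lambda V=(0,0,\varkappa V_2)$, by the Miranda--Talenti inequality $\|\nabla^2v\|_{L^2}\le\|\Delta v\|_{L^2}$ on $H^2\cap H^1_0$. The size is $O(\log^2(1/\eps))$.
\end{example}

No architecture with finitely encoded weights can improve the exponent in Corollary~\ref{cor:rates}$(iv)$. A \emph{decoder} is any rule that assigns a map $\Bc\longrightarrow H^2$ to each finite binary string.

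\begin{proposition}[Optimality]\label{prop:lower}
Let $\partial\Dc$ be smooth, $r\in\N^\star$ and $\alpha\in(0,1)$. Let $\Bc$ be a sufficiently large closed ball of $C^\alpha\times C^{2,\alpha}$ centred at $0$. For every decoder, there is an additive generator with $f\in W^{r,\infty}_{\rm loc}(\R^n)$ that satisfies Assumptions~\ref{ass:sol} and~\ref{ass:nd} and has the following property. For no $a<n/r$ do strings of length $O(\eps^{-a})$ approximate $\Gamma^+$ to accuracy $\eps$ in $H^2$, uniformly on $\Bc$, for all small $\eps$.
\end{proposition}

\subsubsection{Semi-linear elliptic PDEs}
We recall the setting of \cite[Theorem 3.11]{FKPR}. The operator $\mathsf L\coloneqq-\nabla\cdot\gamma\nabla+\mu\cdot\nabla+\lambda$ is uniformly elliptic, has coefficients in $C^\infty(\Db)$, and $\lambda\ge0$. On a neighbourhood of $[-r_0,r_0]$, the function $\tilde f(x,\cdot)$ is a polynomial with coefficients in $C^\infty(\Db)$. The data satisfy
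\begin{equation}\label{eq:small}
\|f_0\|_{W^{1,\infty}}\le r_0^2,\qquad\|g\|_{H^{(d+3)/2}(\partial\Dc)}\le r_0^2 .
\end{equation}
The network receives $(f_0,w_g)$, where $w_g\in H^{(d+4)/2}$ solves $\mathsf Lw_g=0$ with boundary values $g$. Let $\mathsf L^{-1}$ be the inverse with zero boundary values. The radius $r_0$ is so small that
\[
\mathcal T(u)\coloneqq w_g-\mathsf L^{-1}\big(\tilde f(\cdot,u)+f_0\big)
\]
is a contraction from the closed $r_0$-ball of $W^{1,\infty}$ into a smaller concentric ball \cite[Lemma A.2 and its proof]{FKPR}. The solution $u$ is its fixed point.

We take $\partial\Dc$ smooth. The statement in \cite{FKPR} names a Lipschitz boundary, but the regularity of $w_g$ and the gradient bounds used there can fail at re-entrant corners.

\begin{corollary}\label{cor:semi}
In this setting, for every $\eta>0$ and $\eps\in(0,1/2]$, there is a KANO $\Gamma$ with $\|u-\Gamma(f_0,w_g)\|_{C^2}\le\eps$ for all data satisfying \eqref{eq:small}. It has depth $O(\log(1/\eps))$, width $O(1)$, kernels and biases of bounded depth, kernels of width $O(\log(1/\eps))$, and size $O(\eps^{-\eta})$. If all coefficients are polynomials, size $O(\log^2(1/\eps))$ suffices.
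\end{corollary}

\subsubsection{Solutions to the family of second-order BSDEs}
\begin{theorem}\label{thm:stoch}
Let Assumptions~\ref{ass:sol} and~\ref{ass:nd} hold. Let $\beta$ and $\Sigma$ be measurable and bounded on $\Db$, and let $X$ solve \eqref{eq:X} with $\tau<\infty$ a.s. Then $(Y^b,Z^b,\Upsilon^b)\coloneqq\J u_b(X)$ solves \eqref{eq:Y}. The 2FBNO induced by any of the above KANOs of $C^2$ accuracy $\eps$ satisfies
\begin{equation}\label{eq:path}
\sup_{b\in\Bc}\,\sup_{0\le t<\tau}\Big(|Y^b_t-\widehat Y^b_t|+|Z^b_t-\widehat Z^b_t|+|\Upsilon^b_t-\widehat\Upsilon^b_t|\Big)\le C\eps,\quad\text{a.s.},
\end{equation}
where $C$ depends only on $d$. If the $u_b$ are bounded in $C^{3,\alpha}$, then \eqref{eq:Z} holds with $A^b\coloneqq\mathcal L\nabla u_b(X)$. In that case the KANOs of $C^3$ accuracy $\eps$ also satisfy
\[
\sup_{b\in\Bc}\,\sup_{0\le t<\tau}|A^b_t-\widehat A^b_t|\le C\|\Sigma\|_\infty^2\,\eps,\quad\text{a.s.}
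\]
Estimate \eqref{eq:path} holds as well for the processes $\J u(X)$ in the setting of Corollary~\ref{cor:semi}.
\end{theorem}
The same KANO serves every starting point, drift and volatility.

\appendix
\section{Proof of PDE results}
Constants $C$ may change from line to line. They never depend on $b$, on $\eps$, on the iteration index, or on the scale parameters $h$, $N$, $s$.

\subsection{Exact calculus with spline networks}
Call a map \emph{elementary} if it is obtained from polynomials and $t\longmapsto t_+^I$ by finitely many compositions and concatenations.

\begin{lemma}\label{lem:exact}
For each elementary map $\psi$ on $\R^p$ there is $C$ such that, for all $R\ge2$, $\psi$ coincides on $[-R,R]^p$ with a spline network of size at most $C$ and weights at most $R^C$. For the identity, one hidden layer suffices.
\end{lemma}
\begin{proof}
For $t\le R$ we have $t_+^I=I!\,R^I\sigma(t/R)$. Moreover $t^I=t_+^I+(-1)^I(-t)_+^I$. The polynomials $(t+j)^I$, $0\le j\le I$, span all polynomials of degree at most $I$. Hence $t$ and $t^2$ are represented with one hidden layer, and so are products, since $4tt'=(t+t')^2-(t-t')^2$. Compose these networks along the formula for $\psi$, using identities to align depths. All intermediate values are at most $R^C$.
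\end{proof}
Some arguments of $\psi$ may be frozen at values in $[-R,R]$, and so act as parameters. A sum of $N$ maps of this kind, drawn from a fixed finite list, is a network of bounded depth and size $O(N)$.

We use two particular elementary functions:
\[
\Xi(t)\coloneqq\frac1{I!}\sum_{j=0}^I(-1)^j\binom Ij(t-j)_+^I,\qquad\phi(z)\coloneqq c_\phi(1-|z|^2)_+^{I+6},\quad z\in\R^d .
\]
The first is the primitive of the B-spline of degree $I-1$. It therefore rises from $0$ on $(-\infty,0]$ to $1$ on $[I,\infty)$. The constant $c_\phi$ is chosen so that $\int\phi=1$. The function $\phi$ is of class $C^6$, and its derivatives of order at most two are elementary. Put $\phi_h\coloneqq h^{-d}\phi(\cdot/h)$.

\subsection{Smoothing, preconditioning and boundary forms}
Write $\Hc\coloneqq H^2(\Dc)$ and $\Hc_0\coloneqq H^2\cap H^1_0$. For $V\in H^2(\R^d)$ let $\|V\|_*\coloneqq\|(1-\Delta)V\|_{L^2(\R^d)}$. By the extension theorem,
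\[
\tn v\coloneqq\min\big\{\|V\|_*:V|_\Dc=v\big\}
\]
is an equivalent norm on $\Hc$. A functional $\mu\in\Hc'$ acts on $H^2(\R^d)$ by restriction, and thus belongs to $H^{-2}(\R^d)$. Set $P\mu\coloneqq(1-\Delta)^{-2}\mu$. Then
\begin{equation}\label{eq:Riesz}
\langle P\mu,V\rangle_*=\mu[V|_\Dc],\qquad\|P\mu\|_*\le C\|\mu\|_{\Hc'}.
\end{equation}
We also write $P\mu$ for its restriction to $\Dc$.

\begin{lemma}[Smoothing]\label{lem:smooth}
There are a polynomial vector field $\xi$ and $h_0\in(0,1]$ such that, for $0<h\le h_0$ and $j\in\{2,3\}$, the operator $S_hv(x)\coloneqq\int_\Dc\phi_h(x+h\xi(x)-y)v(y)\dd y$ satisfies
\begin{align}
\tn{S_hv}&\le(1+Ch)\tn v,&\|S_hv\|_{H^2}&\le Ch^{-2}\|v\|_{L^2},\label{eq:S1}\\
\|S_hv\|_{C^j}&\le Ch^{2-j-d/2}\|v\|_{H^2},&\|S_hv-v\|_{C^j}&\le Ch^\alpha\|v\|_{C^{j,\alpha}}.\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
By Weierstrass' theorem, choose $\xi$ with $\xi\cdot\nu\le-3$ on $\partial\Dc$. The signed distance to $\partial\Dc$, taken negative inside, is $C^1$ near $\partial\Dc$ and has gradient $\nu$ on $\partial\Dc$. For $x$ near $\partial\Dc$, $|z|\le1$ and small $h$, it therefore decreases strictly along $h\longmapsto x+h(\xi(x)+z)$. Hence, for $h\le h_0$ and all $x\in\Db$, the closed ball of radius $h$ around $x+h\xi(x)$ lies in $\Dc$.

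Let $\tilde\xi\in C_c^\infty(\R^d;\R^d)$ equal $\xi$ near $\Db$, and put $\Theta\coloneqq\mathrm{id}+h\tilde\xi$. For \emph{every} extension $V$ of $v$ we then have
\[
S_hv=(\phi_h*V)\circ\Theta\quad\text{on }\Db .
\]
For small $h$, the map $\Theta$ is a diffeomorphism of $\R^d$ with Jacobian $1+O(h)$, and
\[
\big|(1-\Delta)(V\circ\Theta)-((1-\Delta)V)\circ\Theta\big|\le Ch\big(|\nabla V|+|\nabla^2V|\big)\circ\Theta .
\]
Thus $\|V\circ\Theta\|_*\le(1+Ch)\|V\|_*$. Convolution with $\phi_h$ does not increase $\|\cdot\|_*$, so the minimal extension gives the first bound. The second follows from Young's inequality applied to the extension by zero. For the third, put up to two derivatives on an $H^2$ extension and any remaining one on $\phi_h$. Then use the Cauchy--Schwarz inequality and $\|\nabla^l\phi_h\|_{L^2}\le Ch^{-l-d/2}$. For the last, differentiate
\[
S_hv(x)=\int\phi(z)\,v(x+h\xi(x)-hz)\,\dd z .
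\]
A derivative $\partial^\gamma$ of the second factor, with $|\gamma|\le j$, equals $(\partial^\gamma v)(x+h\xi(x)-hz)+O(h\|v\|_{C^j})$.
\end{proof}

\begin{lemma}[Preconditioner]\label{lem:prec}
For each $\eta\in(0,1]$ there are functions $\tilde\psi_j$, $j\ge0$, with the following properties. Only finitely many of them are distinct, and each is a finite linear combination of translates of dilates of $\phi$. For $N\in\N^\star$, set
\[
p_N(z)\coloneqq\sum_{j=0}^N2^{j(d-4)}\tilde\psi_j(2^jz),\qquad P_N\mu(x)\coloneqq\mu[p_N(x-\cdot)].
\]
Then $\|p_N\|_{C^4(\R^d)}\le C_\eta2^{Nd}$ and, with $C$ independent of $\eta$,
\[
\|P_N\mu\|_{H^2}\le C\|\mu\|_{\Hc'},\qquad\|S_h(P-P_N)\mu\|_{H^2}\le C(\eta+h^{-2}4^{-N})\|\mu\|_{\Hc'} .
\]
\end{lemma}
\begin{proof}
Let $\mathscr F$ denote the Fourier transform. Take a smooth radial $\zeta$ with values in $[0,1]$, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. Define real Schwartz functions $\psi_j$ by
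\[
\mathscr F\psi_0(\omega)=\frac{\zeta(\omega)}{(1+|\omega|^2)^2},\qquad\mathscr F\psi_j(\omega)=\frac{\zeta(\omega)-\zeta(2\omega)}{(4^{-j}+|\omega|^2)^2},\quad j\ge1 .
\]
The following sum telescopes:
\begin{equation}\label{eq:LP}
\sum_{j=0}^N2^{-4j}\mathscr F\psi_j(2^{-j}\omega)=\zeta(2^{-N}\omega)(1+|\omega|^2)^{-2}.
\end{equation}
Translates of dilates of $\phi$ span a dense subspace of $W^{5,1}(\R^d)$. Indeed, $\psi*\phi_t\to\psi$ as $t\to0$, and $\psi*\phi_t$ is a Bochner integral of translates of $\phi_t$. The sequence $(\psi_j)$ converges in the Schwartz space. We may therefore choose $\tilde\psi_j$ in this span, eventually constant in $j$, with $\|\tilde\psi_j-\psi_j\|_{W^{5,1}}\le\eta$.

Now $\mathscr Fp_N$ differs from \eqref{eq:LP} by at most
\[
C\eta\sum_{j\ge0}2^{-4j}(1+2^{-j}|\omega|)^{-5}\le C\eta(1+|\omega|^2)^{-2},
\]
as one sees by splitting the sum at $2^j=|\omega|$. This gives the bound on $P_N$. It also shows that $P-P_N$ is the sum of an operator of norm at most $C\eta$ from $H^{-2}(\R^d)$ to $H^2(\R^d)$ and the Fourier multiplier $(1-\zeta(2^{-N}\omega))(1+|\omega|^2)^{-2}$. The latter has norm at most $4^{-N}$ from $H^{-2}(\R^d)$ to $L^2(\R^d)$. Apply the two bounds in \eqref{eq:S1} to these two parts. The $C^4$ bound follows by differentiating the sum that defines $p_N$.
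\end{proof}

We next recover the boundary from integrals over $\Dc$. Set
\[
\nu_t(x)\coloneqq-\frac1{c_0}\int_\Dc t^{-d}(\nabla\phi)\Big(\frac{x-y}t\Big)\dd y,\qquad c_0\coloneqq\int_{\R^{d-1}}\phi(z',0)\dd z' .
\]
With $R_0\coloneqq2\operatorname{diam}\Dc$, let
\[
\mathsf k_N(z)\coloneqq\sum_{j=0}^N2^{jd}\phi(2^jz/R_0),\qquad N\in\N\cup\{\infty\}.
\]
For a vector field $\mathrm n$, put $T_{\mathrm n}v\coloneqq(v,\nabla v-(\mathrm n\cdot\nabla v)\mathrm n)$. Given also a kernel $\mathsf k$ and a signed measure $\mathrm m$, consider the bilinear form
\begin{equation}\label{eq:form}
\int T_{\mathrm n}v\cdot T_{\mathrm n}w\,\dd\mathrm m+\iint\mathsf k(x-y)\big(T_{\mathrm n}v(x)-T_{\mathrm n}v(y)\big)\cdot\big(T_{\mathrm n}w(x)-T_{\mathrm n}w(y)\big)\dd\mathrm m(x)\dd\mathrm m(y).
\end{equation}
We denote it by $Q$ when $(\mathsf k,\mathrm n,\dd\mathrm m)=(\mathsf k_\infty,\nu,\dd S)$, and by $Q_N$ for $(\mathsf k_N,\nu,\dd S)$. For $s\in(0,1]$ and $\varpi\coloneqq\operatorname{div}\nu_{s^2}$, we denote it by $\widehat Q$ for $(\mathsf k_N,\nu_s,\mathbf 1_\Dc\varpi\,\dd x)$.

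\begin{lemma}[Boundary forms]\label{lem:bdry}
The form $Q$ is bounded on $\Hc\times\Hc$ and vanishes when one argument is in $\Hc_0$. It satisfies $\operatorname{dist}_{\Hc}(v,\Hc_0)^2\le CQ(v,v)$. Moreover,
\begin{align}
|(Q-Q_N)(v,w)|&\le C2^{-N/2}\|v\|_{C^2}\|w\|_{H^2},\label{eq:Q1}\\
|(Q_N-\widehat Q)(v,w)|&\le C2^{N(d+1)}s\,\|v\|_{C^2}\|w\|_{C^2}.\label{eq:Q2}
\end{align}
\end{lemma}
\begin{proof}
For $0<|z|\le R_0/2$, the kernel $\mathsf k_\infty(z)$ is comparable to $|z|^{-d}$. So $Q(v,v)$ is comparable to the squared Gagliardo norm of $T_\nu v$ in $H^{1/2}(\partial\Dc)$. The components of $T_\nu v$ are the trace of $v$ and its tangential gradient. Hence $Q(v,v)$ is comparable to $\|v|_{\partial\Dc}\|^2_{H^{3/2}(\partial\Dc)}$. On a $C^{1,1}$ domain, the trace map $\Hc\longrightarrow H^{3/2}(\partial\Dc)$ is bounded, has a bounded right inverse, and has kernel $\Hc_0$ \cite[Section 1.5.1]{Gri}. This proves the claims about $Q$.

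Next, $0\le\mathsf k_\infty-\mathsf k_N\le\mathsf k_\infty\mathbf 1_{\{|z|\le R_02^{-N}\}}$. Also $T_\nu v$ is $C\|v\|_{C^2}$-Lipschitz on $\partial\Dc$, and
\[
\iint_{|x-y|\le t}|x-y|^{2-d}\,\dd S(x)\dd S(y)\le Ct .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:Q1}.

For \eqref{eq:Q2}, note that $|\nu_t|\le C$ and $|\nabla\nu_t|\le C/t$. Since $\int\nabla\phi=0$, the field $\nu_t$ vanishes outside the $t$-neighbourhood of $\partial\Dc$, which has volume $O(t)$. Let $x\in\partial\Dc$. If $\Dc$ is replaced by its tangent half-space at $x$ in the definition of $\nu_t(x)$, the divergence theorem gives exactly $\nu(x)$. Inside the ball of radius $t$ around $x$, the two sets differ by a set of volume $O(t^{d+1})$. Thus
\begin{equation}\label{eq:normal}
|\nu_t-\nu|\le Ct\quad\text{on }\partial\Dc .
\end{equation}
Taking $t=s^2$, we find $\int_\Dc|\varpi|\le C$ and, for Lipschitz $\psi$,
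\begin{equation}\label{eq:surf}
\Big|\int_\Dc\psi\varpi\,\dd x-\int_{\partial\Dc}\psi\,\dd S\Big|=\Big|\int_{\partial\Dc}\psi\,(\nu_{s^2}\cdot\nu-1)\dd S-\int_\Dc\nabla\psi\cdot\nu_{s^2}\,\dd x\Big|\le Cs^2\|\psi\|_{W^{1,\infty}} .
\end{equation}
Normalise $\|v\|_{C^2}=\|w\|_{C^2}=1$. For $(\mathsf k,\mathrm n)=(\mathsf k_N,\nu_s)$, the integrands in \eqref{eq:form} have $W^{1,\infty}$ norm at most $C2^{N(d+1)}/s$. By \eqref{eq:surf}, replacing $\varpi\,\dd x$ by $\dd S$, one variable at a time, costs at most $C2^{N(d+1)}s$. By \eqref{eq:normal}, then replacing $\nu_s$ by $\nu$ costs at most $C2^{Nd}s$.
\end{proof}

\subsection{A globally stable form of the equation}
Define the elementary cut-off $\chi(V)\coloneqq1-\Xi\big(\tfrac I3(16|V|^2\delta^{-2}-1)\big)$. It takes values in $[0,1]$, equals $1$ for $|V|\le\delta/4$, and vanishes for $|V|\ge\delta/2$. A \emph{moment} of $b$ is the integral over $\Dc$ of one of its components against a monomial.

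\begin{lemma}\label{lem:mono}
Let Assumptions~\ref{ass:sol} and~\ref{ass:nd} hold. There are $M>0$ and $\JJ$-valued polynomials $\bar U,\bar a$ in $x$ and finitely many moments of $b$ with the following property. Set
\begin{align*}
\Rc_F(x,U)&\coloneqq\chi(U-\bar U)\,F(x,\theta(x),U)+\big(1-\chi(U-\bar U)\big)\,\bar a\cdot(U-\bar U),\\
\Ac(v)[w]&\coloneqq\int_\Dc\Rc_F(x,\J v)\,\bar a\cdot\J w\,\dd x+M\,Q(v-g,w).
\end{align*}
Then, for all $b\in\Bc$ and all $v\in\Hc$,
\begin{equation}\label{eq:mono}
\Ac(v)[v-u_b]\ge\frac\kappa{16}\|v-u_b\|_{H^2}^2,\qquad\|\Ac(v)\|_{\Hc'}\le C\|v-u_b\|_{H^2}.
\end{equation}
If $|\widehat F-F|\le\eps$ on $\mathcal K$, then $|\Rc_{\widehat F}-\Rc_F|\le\eps$ on $\Db\times\JJ$.
\end{lemma}
\begin{proof}
Let $0<\eta_0\le\delta/8$, to be fixed below. The constants in this proof do not depend on $\eta_0$. The coordinates of $x$ and the moments of $b$ are continuous on the compact space $\Db\times\Bc$ and separate its points. By the Stone--Weierstrass theorem, we can choose $\bar U$ and $\bar a$ with
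\[
|\bar U-\J u_b(x)|\le\eta_0,\qquad|\bar a-a_b(x)|\le\eta_0,\qquad(x,b)\in\Db\times\Bc .
\]
Write $U=\J u_b(x)+V$. If $\chi(U-\bar U)>0$, then $|V|\le\delta$. Hence $(x,\theta(x),U)\in\mathcal K$, which proves the last claim. In this case Assumption~\ref{ass:nd}$(i)$ also gives
\[
|F(x,\theta(x),U)-\bar a\cdot V|\le|\Lambda V|+\eta_0|V| .
\]
If $\chi(U-\bar U)<1$, then $|V|\ge\delta/8$, and so
\[
|\bar a\cdot(U-\bar U)-\bar a\cdot V|\le|\bar a|\eta_0\le C\eta_0|V| .
\]
Taking the convex combination, we obtain for \emph{all} $V\in\JJ$
\begin{equation}\label{eq:global}
|\Rc_F(x,\J u_b(x)+V)-\bar a\cdot V|\le|\Lambda V|+C\eta_0|V| .
\end{equation}
Let $e\coloneqq v-u_b$. Since $u_b-g\in\Hc_0$, we have $Q(v-g,\cdot)=Q(e,\cdot)$. With \eqref{eq:global}, this gives the upper bound in \eqref{eq:mono}. The inequality $(t+t')t\ge\frac12(t^2-t'^2)$ and \eqref{eq:global} also give
\[
\Ac(v)[e]\ge\tfrac12q_b(e)-C\eta_0\|e\|_{H^2}^2+MQ(e,e).
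\]
By Lemma~\ref{lem:bdry}, write $e=e'+e''$ with $e'\in\Hc_0$ and $\|e''\|^2_{H^2}\le CQ(e,e)$. The quadratic forms $q_b$ are uniformly bounded on $\Hc$. By Assumption~\ref{ass:nd}$(ii)$ and Young's inequality,
\[
q_b(e)\ge\tfrac\kappa2\|e'\|_{H^2}^2-C\|e''\|_{H^2}^2\ge\tfrac\kappa4\|e\|_{H^2}^2-C'Q(e,e).
\]
Take $M\coloneqq C'/2$, and take $\eta_0$ so small that $C\eta_0\le\kappa/16$.
\end{proof}
The polynomials $\bar U$ and $\bar a$ are now fixed. In particular, they do not depend on $\eps$.

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume that $\eps$ lies below a fixed threshold, since above it the zero operator works after enlarging $C$. Fix $b\in\Bc$ and write $u\coloneqq u_b$.

\medskip\noindent\emph{Step 1: the exact gradient step.}
Let $v\in\Hc$, $e\coloneqq v-u$, and let $E$ be the minimal extension of $e$. For a step size $\mathfrak t>0$, \eqref{eq:Riesz} gives
\[
\tn{e-\mathfrak tP\Ac(v)}^2\le\|E-\mathfrak tP\Ac(v)\|_*^2=\tn e^2-2\mathfrak t\,\Ac(v)[e]+\mathfrak t^2\|P\Ac(v)\|_*^2 .
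\]
By \eqref{eq:mono}, we can fix $\mathfrak t>0$ and $\rho\in(0,1/4)$, independent of $b$, such that
\begin{equation}\label{eq:contr}
\tn{v-u-\mathfrak tP\Ac(v)}\le(1-4\rho)\tn{v-u},\qquad v\in\Hc .
\end{equation}
Using \eqref{eq:mono} again, fix $\eta$ in Lemma~\ref{lem:prec} so small that
\begin{equation}\label{eq:prec}
\mathfrak t\,\tn{S_h(P-P_N)\Ac(v)}\le(\rho+Ch^{-2}4^{-N})\tn{v-u},\qquad v\in\Hc .
\end{equation}

\medskip\noindent\emph{Step 2: consistency.}
Let $h\coloneqq\eps^{1/\alpha}$. Let $N$ be the least integer with $2^{-N/2}\le\eps^2h^{d/2}$, and let $s\coloneqq2^{-N(2d+2)}$. Then $N\le C\log(1/\eps)$, and $1/h$, $2^N$, $1/s$ are at most $\eps^{-C}$. For $v\in C^2(\Db)$, define $\widehat\Ac(v)\in\Hc'$ by
\[
\widehat\Ac(v)[w]\coloneqq\int_\Dc\Rc_{\widehat F}(x,\J v)\,\bar a\cdot\J w\,\dd x+M\,\widehat Q(v-S_hg,w).
\]
We claim that
\begin{equation}\label{eq:cons}
\big\|P_N\big(\widehat\Ac(v)-\Ac(v)\big)\big\|_{H^2}\le C\eps+C2^{-N/2}(1+\|v\|_{C^2}).
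\end{equation}
Put $z\coloneqq v-S_hg$, so that $\|z\|_{C^2}\le C+\|v\|_{C^2}$. The value of $\widehat\Ac(v)-\Ac(v)$ at $w$ is
\[
\int_\Dc(\Rc_{\widehat F}-\Rc_F)(x,\J v)\,\bar a\cdot\J w\,\dd x+MQ(g-S_hg,w)+M(Q_N-Q)(z,w)+M(\widehat Q-Q_N)(z,w).
\]
By Lemma~\ref{lem:mono}, \eqref{eq:S2} and \eqref{eq:Q1}, the first three functionals have norms in $\Hc'$ at most $C\eps$, $Ch^\alpha=C\eps$ and $C2^{-N/2}\|z\|_{C^2}$. To these we apply the uniform bound on $P_N$. For the fourth, apply \eqref{eq:Q2} with $w=(\partial^\gamma p_N)(x-\cdot)$ and $|\gamma|\le2$. Its image under $P_N$ has $C^2$ norm at most
\[
C2^{N(d+1)}s\,2^{Nd}\|z\|_{C^2}=C2^{-N}\|z\|_{C^2}.
\]
This proves \eqref{eq:cons}.

\medskip\noindent\emph{Step 3: the iteration.}
Define
\begin{equation}\label{eq:iter}
v_0\coloneqq0,\qquad\bar v_i\coloneqq S_hv_i,\qquad v_{i+1}\coloneqq\bar v_i-\mathfrak tP_N\widehat\Ac(\bar v_i),
\end{equation}
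and let $e_i\coloneqq\bar v_i-u$. We show by induction that, for a constant $C_1$ and all small $\eps$,
\begin{equation}\label{eq:ind}
\|v_i\|_{H^2}\le\eps^{-1},\qquad\tn{e_i}\le(1-\rho)^i\tn u+C_1\eps/\rho .
\end{equation}
This is clear for $i=0$. Suppose it holds for $i$. By \eqref{eq:S2},
\begin{equation}\label{eq:C2}
\|\bar v_i\|_{C^2}\le Ch^{-d/2}\eps^{-1}.
\end{equation}
By the choice of $N$, the right-hand side of \eqref{eq:cons} at $v=\bar v_i$ is then at most $C\eps$. Now decompose
\[
e_{i+1}=S_h\big(e_i-\mathfrak tP\Ac(\bar v_i)\big)+\mathfrak tS_h(P-P_N)\Ac(\bar v_i)+\mathfrak tS_hP_N\big(\Ac(\bar v_i)-\widehat\Ac(\bar v_i)\big)+(S_hu-u).
\]
The last two terms have total norm at most $C_1\eps$, by \eqref{eq:S1}, \eqref{eq:cons} and \eqref{eq:S2}. This defines $C_1$, and uses only the first half of \eqref{eq:ind}. For the first two terms use \eqref{eq:S1}, \eqref{eq:contr} and \eqref{eq:prec}. Since $h^{-2}4^{-N}\le\eps^8$, we get for small $\eps$
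\[
\tn{e_{i+1}}\le\big((1+Ch)(1-4\rho)+\rho+C\eps^8\big)\tn{e_i}+C_1\eps\le(1-\rho)\tn{e_i}+C_1\eps .
\]
Finally, \eqref{eq:mono} and \eqref{eq:cons} give $\|v_{i+1}\|_{H^2}\le\|u\|_{H^2}+C\tn{e_i}+C\eps$. This is bounded independently of $i$ and $\eps$, and so is at most $\eps^{-1}$ for small $\eps$. The induction is complete.

Let $i_\star\coloneqq\lceil\rho^{-1}\log(1/\eps)\rceil$ and $h'\coloneqq\eps^{2/(2\alpha+d+2)}$, and set
\[
\Gamma(b)\coloneqq S_hv_{i_\star},\qquad\Gamma'(b)\coloneqq S_{h'}\Gamma(b).
\]
Then $\|\Gamma(b)-u\|_{H^2}\le C\eps$ by \eqref{eq:ind}. For $j\in\{2,3\}$, \eqref{eq:S2} yields
\[
\|\Gamma'(b)-u\|_{C^j}\le C(h')^{-1-d/2}\eps+C(h')^\alpha\|u\|_{C^{j,\alpha}}\le C\eps^{\alpha_\star}(1+\|u\|_{C^{j,\alpha}}).
\]
This proves the estimates in $(i)$ and $(ii)$.

\medskip\noindent\emph{Step 4: exact implementation.}
Call a function \emph{available} at layer $\ell$ if it is an affine combination of the channels of $\mathsf v_\ell$, with coefficients independent of $x$ and $b$. Suppose all functions involved are bounded by $R=\eps^{-C}$. The identity network of Lemma~\ref{lem:exact} keeps a function available from one layer to the next, using boundedly many channels. While keeping boundedly many functions in this way, we can perform three operations.
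\begin{itemize}
\item Apply an elementary map, or $\Phi$, pointwise. This uses layers with $K_\ell=0$ and constant biases. We follow $\Phi$ by an identity layer, so that all other layers have boundedly many channels.
\item Make $x$ or $c(x)$ available, by feeding it to the identity network through the bias $c_\ell$.
\item Apply an integral operator whose kernel is a spline network. For this we keep a non-zero constant channel and some zero channels, which is possible as $\sigma(1)>0$ and $\sigma(0)=0$. An available function is then linear in $\mathsf v_\ell$, and we absorb this linear map into the kernel. The kernel writes its result into the zero channels of $\mathsf v_\ell+K_\ell\mathsf v_\ell$. From there $W_\ell$ passes it to the identity network, or to the output.
\end{itemize}

A bounded number of initial layers makes available $x$, $c(x)$, $\theta$, the required moments, $\bar U$, $\bar a$, $\J S_hg$, $\nu_s$, $\varpi$ and $\mathsf K\varpi$. Here $\mathsf K\psi(x)\coloneqq\int_\Dc\mathsf k_N(x-y)\psi(y)\dd y$. One step of \eqref{eq:iter} then proceeds as follows.
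\begin{enumerate}
\item Compute $\J\bar v_i(x)=\int_\Dc\J_x\big[\phi_h(x+h\xi(x)-y)\big]v_i(y)\dd y$.
\item Compute $\Phi(c(x),\theta,\J\bar v_i)$, $\pi\coloneqq T_{\nu_s}(\bar v_i-S_hg)$ and $\varpi\pi$ pointwise.
\item Compute $\mathsf K(\varpi\pi)$.
\item Since $\mathsf k_N$ is even,
\[
\widehat Q(\bar v_i-S_hg,w)=\int_\Dc\varpi\,\big(\pi+2\pi\,\mathsf K\varpi-2\mathsf K(\varpi\pi)\big)\cdot T_{\nu_s}w\,\dd x .
\]
Hence $\widehat\Ac(\bar v_i)[w]=\int_\Dc G\cdot\J w\,\dd x$, where $G$ is an elementary function of available quantities. Compute $G$.
\item Compute $v_{i+1}(x)=\bar v_i(x)-\mathfrak t\int_\Dc G(y)\cdot\J_y[p_N(x-y)]\dd y$.
\end{enumerate}
The outputs of $\Phi$ and $c$ are at most $\eps^{-C}$ for all inputs, because $0\le\sigma\le1$. Together with \eqref{eq:C2}, this bounds every quantity above by $\eps^{-C}$, uniformly in $i$ and $b$. So the choice $R=\eps^{-C}$ is legitimate.

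Each kernel is a sum of at most $N+1$ elementary maps from a fixed finite list, with frozen parameters at most $\eps^{-C}$. By Lemma~\ref{lem:exact}, it has bounded depth, size $O(N)$ and weights at most $\eps^{-C}$. One step of \eqref{eq:iter} therefore has depth $O(\dep(\Phi))$, width $O(\wid(\Phi))$ and size $O(N+\size(\Phi))$. There are $i_\star=O(\log(1/\eps))$ steps, followed by one or two integral layers. This proves $(iii)$ and the bound on the weights.

\medskip\noindent\emph{Step 5: rounding.}
Change every non-zero weight by at most $2^{-B}$. All widths and weights are at most $\eps^{-C}$, and all hidden values lie in $[0,1]$. The kernels have bounded depth, and $\sigma,\sigma',\sigma''$ are bounded and Lipschitz. Each kernel therefore changes by at most $\eps^{-C}2^{-B}$ in $C^2$. Each bias changes by at most $\eps^{-C\dep(c)}2^{-B}$ uniformly, and each layer amplifies uniform errors by at most $\eps^{-C}$. The output is an integral of the last hidden state against a kernel, and the zero channels remain zero. So the output changes by at most $\eps^{-C(L+\dep(c))}2^{-B}$ in $C^2$. This is at most $\eps$ for the stated number of binary places, which proves $(iv)$.\qed

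\subsection{Proof of Proposition~\ref{prop:C1}}
We use the following fact \cite[Theorem 9.15 and Lemma 9.17]{GT}. On a bounded $C^{1,1}$ domain, consider a uniformly elliptic operator with leading coefficients continuous on $\Db$, bounded lower-order coefficients, and a non-positive zeroth-order coefficient. It is an isomorphism from $W^{2,p}\cap W_0^{1,p}$ onto $L^p$ for every $1<p<\infty$.

This proves the last assertion. In general, it shows that $L_b:\Hc_0\longrightarrow L^2$ is a compact perturbation of an isomorphism. Being injective, $L_b$ is then an isomorphism. The field $a_b\coloneqq\nabla_UF(\cdot,\theta,\J u_b)$ is continuous on $\Db\times\Bc$, so $b\longmapsto L_b$ is continuous in operator norm. By compactness of $\Bc$, there is $c_1\in(0,1]$ with $\|L_bv\|_{L^2}\ge c_1\|v\|_{H^2}$ for all $b\in\Bc$ and $v\in\Hc_0$. Take $\Lambda\coloneqq\frac{c_1}2\mathrm{Id}$ and $\kappa\coloneqq\frac34c_1^2$. Then Assumption~\ref{ass:nd}$(ii)$ holds. Part $(i)$ holds for small $\delta$, since $F(\cdot,\theta,\J u_b)=0$ and $\nabla_UF$ is uniformly continuous on $\mathcal K$.\qed

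\subsection{Proofs of Corollaries~\ref{cor:rates} and~\ref{cor:semi}}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We first recall how to approximate a function $\psi$ of $p$ variables on a compact set. Use
\[
\sum_{j}\Pi_j(z)\prod_{l=1}^p\sigma(z_l/t-j_l).
\]
The sum runs over the $O(t^{-p})$ indices $j\in\mathbb Z^p$ for which the support of the product meets the set. Here $\Pi_j$ is a Taylor polynomial of $\psi$ at the centre of that support.

If $\psi\in W^{r,\infty}_{\rm loc}$, take degree $r-1$. The error is $O(t^r)$. By Lemma~\ref{lem:exact}, accuracy $\eps$ is reached with bounded depth and size $O(\eps^{-p/r})$.

If $\psi$ is analytic near the set, fix $t$ so small that all the Taylor series have uniformly bounded coefficients once the supports are rescaled to $[-1/2,1/2]^p$. Degree $C\log(1/\eps)$ then suffices. The monomials of degree at most $2^{l+1}$ are obtained from those of degree at most $2^l$ by $O(2^{lp})$ parallel products. So $\Pi_j$ is computed exactly on its support with size $O(\log^p(1/\eps))$. Off the support, this subnetwork returns a value bounded by $\eps^{-C}$, which is multiplied by zero. In both cases the weights are at most $\eps^{-C}$.

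Now we build the models. In case $(i)$ take $c(x)=x$. Write maxima and minima in terms of $t_+$, and replace $t_+$ by $t\,\Xi(t/\eps')$. Each replacement costs at most $I\eps'$, so $\eps'=\eps/C$ gives an $\eps$-model of bounded size. In case $(ii)$, let $c$ approximate the coefficients, extended to $W^{r,\infty}(\R^d)$ with $r$ arbitrarily large, or using their analyticity. Let $\Phi$ represent $F$ exactly, as a polynomial in the coefficients and in $(\vartheta,U)$. In cases $(iii)$ and $(iv)$ take $c(x)=x$, and let $\Phi$ be $\vartheta$ plus an approximation of $f$.

For $(i)$--$(iii)$, apply Theorem~\ref{thm:main} with $(\eps/C)^{1/\alpha_\star}$ in place of $\eps$. For $(iv)$, apply it with $\eps/C$. By Theorem~\ref{thm:main}$(iv)$, each weight and its position then take $O(\log^2(1/\eps))$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:semi}]
Extend $\tilde f(x,\cdot)$ to $\R$ as a polynomial, which does not change $u$. Put $\theta\coloneqq(f_0,w_g)$. Under \eqref{eq:small}, these functions are bounded in $W^{1,\infty}$ and form a compact subset of $C(\Db;\R^2)$. The function $v\coloneqq u-w_g$ has zero boundary values and solves \eqref{eq:PDE} for the generator defined by
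\[
F(x,\vartheta,\J v)\coloneqq-\mathsf Lv-\tilde f(x,\vartheta_2+v)-\vartheta_1 .
\]
The functions $\mathsf Lv=-\tilde f(\cdot,u)-f_0$ are bounded in $W^{1,\infty}$. By Schauder theory \cite[Theorems 6.6 and 6.14]{GT}, the functions $v$ are bounded in $C^{2,1/2}$. Uniqueness of the fixed point gives continuity in $\theta$. Thus Assumption~\ref{ass:sol} holds.

Suppose that $\psi\in\Hc_0$ solves $\mathsf L\psi+\partial_u\tilde f(\cdot,u)\psi=0$. Iterating the $W^{2,p}$ result quoted above with Sobolev's embedding gives $\psi\in W^{1,\infty}$. Then $\psi=\mathcal T'(u)\psi$. Since $u$ is interior to a ball on which $\mathcal T$ is a contraction, $\|\mathcal T'(u)\|<1$, and so $\psi=0$. Proposition~\ref{prop:C1} and Corollary~\ref{cor:rates}$(i)$--$(ii)$ therefore apply to $\theta\longmapsto v$. Keep $w_g$ available through all layers and add it to the output.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
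Fix a closed cube $E\subset\Dc\times\JJ$. Let $\mathfrak F$ be the set of $\varphi\in W^{r,\infty}(\R^n)$ supported in $E$ with norm at most $c_2$. For $\varphi\in\mathfrak F$, consider $f(x,U)\coloneqq\Tr U_2+\varphi(x,U)$.

\medskip\noindent\emph{Step 1: the assumptions hold.}
Map $v$ to the solution $\tilde v$ of $\Delta\tilde v=-f_0-\varphi(\cdot,\J v)$ with boundary values $g$. This map is $Cc_2$-Lipschitz on $H^2$. By Schauder's estimate,
\[
\|\tilde v\|_{C^{2,\alpha}}\le C\big(\|f_0\|_{C^\alpha}+\|g\|_{C^{2,\alpha}}\big)+Cc_2\big(1+\|v\|_{C^{2,\alpha}}\big).
\]
Take $c_2$ small, independently of $\Bc$. The map is then a contraction of $H^2$, and it preserves a closed ball of $C^{2,\alpha}$, which is closed in $H^2$. Its unique fixed point $u_b^\varphi$ therefore satisfies Assumption~\ref{ass:sol}. For small $c_2$, Assumption~\ref{ass:nd} holds with $a_b=(0,0,\mathrm I_d)$ and $\Lambda=Cc_2\mathrm{Id}$.

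\medskip\noindent\emph{Step 2: the operator determines the generator stably.}
We claim that
\begin{equation}\label{eq:inv}
\|\varphi-\varphi'\|_{L^2(E)}\le C\sup_{b\in\Bc}\|u_b^\varphi-u_b^{\varphi'}\|_{H^2},\qquad\varphi,\varphi'\in\mathfrak F .
\end{equation}
For $U\in\JJ$, let $\Pi_U$ be the quadratic polynomial with $\J\Pi_U(0)=U$. For fixed $x$, the linear map $U\longmapsto\J\Pi_U(x)$ is triangular with determinant one. Choose a ball $O\subset\JJ$ such that $(x,\J\Pi_U(x))\in E$ implies $U\in O$. If $\Bc$ is large enough, it contains
\[
b\coloneqq\big(-\Delta\Pi_U-\varphi(\cdot,\J\Pi_U),\,\Pi_U\big)
\]
for all $U\in O$ and $\varphi\in\mathfrak F$. For this datum $u_b^\varphi=\Pi_U$. With $u'\coloneqq u_b^{\varphi'}$, subtracting the two equations gives
\[
(\varphi-\varphi')(\cdot,\J\Pi_U)=\Delta(u'-\Pi_U)+\varphi'(\cdot,\J u')-\varphi'(\cdot,\J\Pi_U).
\]
The right-hand side has $L^2(\Dc)$ norm at most $C\|u'-\Pi_U\|_{H^2}$. Squaring, integrating over $U\in O$ and changing variables proves \eqref{eq:inv}.

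\medskip\noindent\emph{Step 3: entropy and category.}
The set $\mathfrak F$ is convex and compact in $L^2(E)$. The logarithm of its $\eps$-covering number is at least $\eps^{-n/r}/C$ for small $\eps$. This is the classical bump construction \cite{KT}. Take about $t^{-n}$ disjoint bumps of width $t$ and height proportional to $t^r$. The Gilbert--Varshamov bound gives $\exp(t^{-n}/C)$ sign patterns that differ pairwise in a fixed fraction of places. The resulting functions are at mutual $L^2$ distance at least $t^r/C$.

Fix a decoder. For $j\in\N^\star$, put $a_j\coloneqq(1-1/j)n/r$. Let $\mathfrak F_j$ consist of those $\varphi$ whose solution operator is, for every $\eps\in(0,1)$, within $\eps$ of the map decoded from some string of length at most $j\eps^{-a_j}$. By \eqref{eq:inv}, the closure of $\mathfrak F_j$ is covered by $2^{1+j\eps^{-a_j}}$ sets of diameter $C\eps$. By convexity, every non-empty relatively open subset of $\mathfrak F$ contains a homothetic copy of $\mathfrak F$. Since $a_j<n/r$, the set $\mathfrak F_j$ is nowhere dense in $\mathfrak F$. By Baire's theorem, some $\varphi\in\mathfrak F$ lies in no $\mathfrak F_j$, and it has the required property.\qed

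\section{Proof of stochastic results}
\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The representation is the non-linear Feynman--Kac formula of \cite{CSTV} and \cite[Proposition 3.1]{FKPR}; we recall the argument. Apply It\^o's formula to $u_b(X)$ up to the exit times of compact sets exhausting $\Dc$. All integrands are bounded and $\tau<\infty$, so we may pass to the limit and obtain
\[
Y^b_t=g(X_\tau)-\frac12\int_t^\tau\Tr\big[\Sigma\Sigma^\top(X_s)\Upsilon^b_s\big]\dd s-\int_t^\tau Z^b_s\cdot\dd X_s .
\]
By \eqref{eq:PDE}, $F(X_s,\theta(X_s),Y^b_s,Z^b_s,\Upsilon^b_s)=0$ for $s<\tau$, so this is \eqref{eq:Y}. If $u_b\in C^3(\Db)$, It\^o's formula for $\nabla u_b(X)$ gives \eqref{eq:Z}.

Since $X_t\in\Dc$ for $t<\tau$, definition \eqref{eq:FBNO} bounds the left-hand side of \eqref{eq:path} by $C\sup_b\|u_b-\Gamma(b)\|_{C^2}$. This bound applies equally in the setting of Corollary~\ref{cor:semi}. Likewise, $|A^b_t-\widehat A^b_t|\le C\|\Sigma\|_\infty^2\|u_b-\Gamma(b)\|_{C^3}$.
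\end{proof}

\end{document}
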